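# A Resistance Bound on the Convergence Time of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated Annealing (SA) is said to have converged once it has visited an optimal state. Rajasekaran (1990) bounded the time this takes by $O([d\,e^{\Delta/T}]^D)$ and asked for tighter bounds. Here $d$ and $D$ are the degree and diameter of the state graph, $\Delta$ is the largest cost change along an edge, and $T$ is the lowest temperature.

We give a tight worst-case bound for undirected state graphs and schedules fixed in advance. Suppose that neighbors are generated uniformly, that the graph has $|E|$ edges, and that every state is joined to an optimum by a path of at most $\ell$ edges that rises at most $H$ above its starting cost. If the temperature is always at least $T$ and is raised at most $b$ times, SA converges within $\lceil 16(k+b+1)|E|\,\ell\,e^{H/T}\rceil$ steps with probability at least $1-2^{-k}$. If it is never raised, the expected time is at most $8|E|\,\ell\,e^{H/T}$. This is four times the classical bound for a constant temperature, however fast or irregular the cooling is.

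The full theorem is stated in terms of effective resistances. It credits each step with its own temperature and charges a small reheating in proportion to its size. We show that it is optimal in the worst case, up to an absolute constant, for every non-increasing schedule. The linear dependence on $b$ is optimal up to a factor $O(\log^2 b)$.

## 1 Introduction

### 1.1 Basic Ideas

SA [8] minimizes a cost function by a random walk on the set of states. A move that does not raise the cost is always accepted. A move that raises it by $\delta$ is accepted with probability $e^{-\delta/T}$, where the temperature $T$ follows a schedule. Since the best state seen so far can be stored, the natural measure of running time is the first time $\tau$ at which an optimum is visited.

At a constant temperature the walk is reversible, and $\tau$ can be estimated from an electrical network. When the temperature changes, so does the stationary distribution, and the weights of two states may drift apart by an arbitrarily large factor. Walks of this kind can take exponential time on small graphs [1]. We show that the electrical bound nevertheless survives arbitrary cooling, and we determine the price of reheating.

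### 1.2 Previous Work

Rajasekaran [16, Theorem 3.1] proved that $\tau\le 2k[d\,e^{\Delta/T}]^D$ with probability at least $1-2^{-k}$, for any schedule bounded below by $T$. His proof waits for the walk to follow one shortest path without a mistake.

Most other analyses concern non-increasing schedules. Mitra, Romeo and Sangiovanni-Vincentelli [13] gave finite-time bounds for logarithmic cooling, and Nolte and Schrader [15] sharpened such bounds using rapid mixing. Hajek [6] showed that, as $T_t\downarrow0$, the state converges in probability to the optima if and only if $\sum_t e^{-H^*/T_t}=\infty$. Here $H^*$ is the depth of the deepest non-global local minimum. Catoni [3, 4] obtained estimates with the correct exponents, uniformly in the schedule. Their constants depend on the instance and, to our knowledge, are not tracked as functions of its size.

The $L^2$ method of Holley and Stroock [7] does give explicit constants; see also Moumeni [14]. For a general cooling schedule it yields a time of order
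$$\mu^{-1}\big(\ln|E|+(C_{\max}-C_{\min})/T\big),\tag{1}$$
where $\mu$ is a lower bound on the relevant Dirichlet eigenvalues and $C_{\max}-C_{\min}$ is the range of the cost. The first factor can already be of order $|E|\ell e^{H/T}$. The second is not bounded by any function of $|E|,\ell,H$ and $T$.

At a constant temperature, the bound $2|E|\ell e^{H/T}$ follows from the classical connection with resistances [5, 11]; see [20] for a recent use of such arguments. Sauerwald and Zanetti [18] and Shimizu and Shiraga [19] extended hitting-time bounds to lazy time-varying chains with a *common* stationary distribution. Li and Park [9] treat non-decreasing conductances, and bound return counts by a vertex weight of the last network times a resistance of the first. Cooling can be put in that form, but the first and last networks then differ by as much as $e^{(C_{\max}-C_{\min})/T}$.

### 1.3 Contents of this paper

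Our main result is Theorem 3.1. In the setting of the abstract, it implies that for every schedule $T_0,T_1,\dots$,
$$\mathrm{Prob}[\tau>n]\le 2\exp\Big(b_n-\frac{1}{16|E|\ell}\sum_{t<n}e^{-H/T_t}\Big),$$
where $b_n$ is at most the number of temperature increases before time $n$.

Compared with [16], this replaces $d^D$ by a polynomial in the size of the graph and $D\Delta$ by $H$, which may be taken to be Hajek's depth. Compared with the worst case of (1), it removes the second factor and allows reheating. Section 4 gives a local form for cooling schedules, which is never worse than (1) by more than a constant factor. Section 5 contains the lower bounds.

Theorem 3.1 makes two assumptions that [16] does not need. The neighborhoods must be symmetric, and the schedule must not depend on the trajectory. The first is necessary (Section 5.3). We do not know whether the second is. For adaptive schedules, or unlimited reheating, we prove only the more modest Theorem 3.2, which halves the exponent $D\Delta$.

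The proof uses a potential built from the curve of Lovász and Simonovits [10], with their linear constraint replaced by a quadratic one. The resulting quantity is a form of the $K$-functional of interpolation theory [2], and our one-step estimate is related to Mihail's identity [12]. The step we believe to be new is to parametrize the curve by the states *sorted by cost*. This makes it monotone under cooling while keeping its range independent of the temperature.

### 1.4 Some Definitions and Preliminaries

Let $G(V,E)$ be a finite connected undirected graph with positive conductances $c(x,y)$ on its edges. The *energy* of $F:V\to\mathbb R$ is
$$\mathcal E(F)=\sum_{\{x,y\}\in E}c(x,y)(F(x)-F(y))^2 .$$
The *effective resistance* from $x$ to a set $A\not\ni x$ is the least $R$ such that $F(x)^2\le R\,\mathcal E(F)$ for all $F$ vanishing on $A$.

We use two standard facts [5, 11].

- With unit conductances, the expected round-trip time of the simple random walk between two vertices is $2|E|$ times their effective resistance.
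- On a path $0,1,\dots,N$ whose edge $\{j-1,j\}$ has conductance $c_j$, the walk from $N-1$ reaches $0$ before $N$ with probability $c_N^{-1}/\sum_j c_j^{-1}$.

## 2 A Model for SA

The states form a finite connected undirected graph $G(V,E)$, with cost $C:V\to\mathbb R$. Each edge has a weight $g(x,y)=g(y,x)\ge1$; the lower bound is only a normalization. Put $g(x)=\sum_y g(x,y)$. *Unit weights* correspond to generating neighbors uniformly. At temperature $T\in(0,\infty]$, the probability of moving from $x$ to a neighbor $y$ is
$$P_T(x,y)=\frac{g(x,y)}{g(x)}\min\{1,e^{-(C(y)-C(x))/T}\},$$
and with the remaining probability the walk stays at $x$.

Let $\pi_T(x)=g(x)e^{-C(x)/T}$ and $c_T(x,y)=\pi_T(x)P_T(x,y)$, including the case $x=y$. Then $c_T$ is symmetric, $\sum_y c_T(x,y)=\pi_T(x)$, and on an edge
$$c_T(x,y)=g(x,y)\,e^{-\max\{C(x),C(y)\}/T}.$$
Write $\mathcal E_T$ for the corresponding energy.

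A *schedule* is a deterministic sequence $T_0,T_1,\dots$, and the step from $X_t$ to $X_{t+1}$ uses $P_{T_t}$. It is a *cooling schedule* if it is non-increasing.

Let $A\ne V$ be the set of global optima. Put
$$U=V\setminus A,\qquad \tau=\min\{t\ge0:X_t\in A\},\qquad W=\sum_{x\in U}g(x).$$
With unit weights, $W\le2|E|$. The lemmas of Section 3 and Theorem 3.1 hold unchanged for any nonempty proper subset $A$, such as a set of near-optimal states.

Define $R(T)$ to be the least number such that
$$e^{-C(x)/T}F(x)^2\le R(T)\,\mathcal E_T(F)\quad\text{for all }x\in U\text{ and all }F\text{ vanishing on }A.\tag{2}$$
Thus $R(T)$ is the largest effective resistance from a state to $A$, when costs are measured from that state. Call $(\ell,H)$ *admissible* if every $x\in U$ is joined to $A$ by a path of at most $\ell$ edges on which the cost never exceeds $C(x)+H$. Hajek's depth $H^*$ is the least $H$ for which $(|V|-1,H)$ is admissible.

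Let $d$ be the maximum degree, $D$ the diameter, and $\Delta$ the largest cost difference across an edge.

**Fact 2.1** *If $(\ell,H)$ is admissible, then $R(T)\le\ell e^{H/T}$.*

**Proof.** We may take the path from $x$ to be simple. Each of its edges has conductance at least $e^{-(C(x)+H)/T}$. Write $F(x)$ as the sum of the increments of $F$ along the path and apply the Cauchy–Schwarz inequality. □

**Fact 2.2** *A shortest path from any state to an optimum has total ascent at most $\lfloor D/2\rfloor\Delta$. Hence $(D,\lfloor D/2\rfloor\Delta)$ is admissible.*

**Proof.** Either the uphill edges or the downhill edges number at most $\lfloor D/2\rfloor$. The total ascent is at most the total descent, since the path ends at an optimum. □

Finally, we measure reheating. For $t\ge1$ let $\rho_t=0$ if $T_t\le T_{t-1}$, and otherwise
$$\rho_t=\min\{1,\ (1+\ln W)(T_t/T_{t-1}-1)\}.$$
Put $b_n=\sum_{1\le t<n}\rho_t$. This is zero for a cooling schedule, and never exceeds the number of temperature increases.

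## 3 Convergence of SA

List the states of $U$ in order of non-increasing cost. Lay them side by side along $[0,W)$, giving $x$ a half-open interval of length $g(x)$. A function $\varphi$ on $U$ then becomes a step function $\bar\varphi$ on $[0,W)$. In particular, $\bar C$ is non-increasing. For $0\le r<W$, define
$$s_T(r)=\int_0^r e^{-\bar C(v)/T}\,dv,$$
$$\mathcal K_T(r)=\Big\{f:V\to[0,1]\ :\ f=0\text{ on }A,\ \ \sum_x\pi_T(x)f(x)^2\le s_T(r)\Big\}.$$

Let $p$ be a non-negative vector that vanishes on $A$, with total mass $|p|$. Our potential is
$$\Phi_T(p)=\int_0^W J_T(p,r)\,dr,\qquad\text{where}\quad J_T(p,r)=\max_{f\in\mathcal K_T(r)}\sum_x p(x)f(x).$$
The function $J_T(p,\cdot)$ is non-decreasing and takes values in $[0,|p|]$. Therefore
$$0\le\Phi_T(p)\le W|p|.\tag{3}$$

**Fact 3.1** *If $B\subseteq U$ and $\pi_T(B)>s_T(r)$, then $B$ contains a state $x$ with $C(x)\le\bar C(r)$.*

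Indeed, the states of cost greater than $\bar C(r)$ lie within $[0,r)$, so their total weight is at most $s_T(r)$.

The next three lemmas describe the effect on $\Phi$ of cooling, of heating, and of one step of the walk.

**Lemma 3.1** *If $T'\le T$, then $J_{T'}(p,r)\le J_T(p,r)$ for every $r$. Hence $\Phi_{T'}(p)\le\Phi_T(p)$.*

**Proof.** Fix $r$ and let $z_T(v)=e^{(\bar C(r)-\bar C(v))/T}$. After multiplication by $e^{\bar C(r)/T}$, the constraint defining $\mathcal K_T(r)$ reads
$$\int_r^W z_T\,\bar f^{\,2}\ \le\ \int_0^r z_T\,(1-\bar f^{\,2}).$$
On $[r,W)$ we have $z_T\le z_{T'}$, and on $[0,r)$ we have $z_T\ge z_{T'}$. So the constraint at $T'$ implies the constraint at $T$, that is, $\mathcal K_{T'}(r)\subseteq\mathcal K_T(r)$. □

**Lemma 3.2** *If $T'=\gamma T$ with $\gamma>1$, then*
$$\Phi_{T'}(p)\le\Phi_T(p)+\min\{1,(1+\ln W)(\gamma-1)\}\,W|p|.$$

**Proof.** If the minimum is $1$, use (3). Otherwise $\gamma<2$, and we put $\eta=(\gamma-1)W/e<W$.

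Fix $r<W-\eta$ and $f\in\mathcal K_{T'}(r)$. Let $z(x)=e^{(\bar C(r)-C(x))/T'}$, so that $z^\gamma$ is the same expression at temperature $T$. Note that $\bar z\le1$ on $[0,r)$ and $\bar z\ge1$ on $[r,W)$. The constraint on $f$ gives
$$\int_0^W\bar z\bar f^{\,2}\le\int_0^r\bar z\le W.\tag{4}$$

Define $h=f\cdot\min\{1,z^{-(\gamma-1)/2}\}$. Then $z^\gamma h^2\le zf^2$ everywhere. For $0<z\le1$ we have $z-z^\gamma\le(\gamma-1)z\ln(1/z)\le(\gamma-1)/e$. Consequently
$$\int_0^W\bar z^\gamma\bar h^2\le\int_0^r\bar z\le\int_0^r\bar z^\gamma+\eta\le\int_0^{r+\eta}\bar z^\gamma .$$
This says that $h\in\mathcal K_T(r+\eta)$.

Next we bound $f-h$, which is zero unless $z(x)>1$ and $f(x)>0$. At such a state, (4) and $g(x)\ge1$ give $zf^2\le W$. Hence $f\ln z\le\ln W+2f\ln(1/f)\le\ln W+2/e$, and
$$f-h\le\tfrac{\gamma-1}{2}\,f\ln z\le\delta,\qquad\text{where }\delta=(\gamma-1)\big(\tfrac12\ln W+\tfrac1e\big).$$

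It follows that $J_{T'}(p,r)\le J_T(p,r+\eta)+\delta|p|$ for $r<W-\eta$. For the remaining $r$, use $J_{T'}(p,r)\le|p|$. Integration gives $\Phi_{T'}(p)\le\Phi_T(p)+(\delta W+\eta)|p|$, and $\delta W+\eta\le(1+\ln W)(\gamma-1)W$. □

**Lemma 3.3** *Let $p'(y)=\sum_xp(x)P_T(x,y)$ for $y\in U$, and $p'=0$ on $A$. Then*
$$\Phi_T(p')\le\Phi_T(p)-\frac{|p|}{4R(T)}.$$

**Proof.** We drop the subscript $T$ and assume $p\neq0$. Let $S$ be the support of $p$ and let $u=p/\pi$. If $s(r)\ge\pi(S)$, the indicator of $S$ lies in $\mathcal K(r)$, so $J(p,r)=|p|\ge J(p',r)$. It remains to consider those $r$ for which $a=s(r)$ lies in $(0,\pi(S))$.

*Step 1: two functions of $a$.* For $\lambda>0$ let
$$Q(\lambda)=\sum_x\pi(x)\min\{1,u(x)/\lambda\}^2 .$$
This function is continuous. It equals $\pi(S)$ up to $\lambda=\min_Su$, and then decreases strictly to $0$. So there is a unique $\lambda(a)$ with $Q(\lambda(a))=a$. Computing the area under the graph of $Q$ in two ways,
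$$\int_0^{\pi(S)}\lambda(a)\,da=\int_0^\infty Q(\lambda)\,d\lambda=\sum_x2\pi(x)u(x)=2|p|.$$

Let $u^*(a)$ be the largest value $v$ of $u$ for which $\pi(\{u\ge v\})>a$. This is the decreasing rearrangement of $u$, so $\int_0^{\pi(S)}u^*(a)\,da=|p|$. The Cauchy–Schwarz inequality now gives
$$\int_0^{\pi(S)}\frac{u^*(a)^2}{\lambda(a)}\,da\ \ge\ \frac{|p|^2}{2|p|}=\frac{|p|}{2}.\tag{5}$$

*Step 2: the loss at a fixed $r$.* Write $\lambda=\lambda(a)$ and $f=\min\{1,u/\lambda\}$. Then $\sum\pi f^2=a$, so $f\in\mathcal K(r)$. Let $h\in\mathcal K(r)$ attain $J(p',r)$. For all $x$ and $y$,
$$u(x)\big(f(x)-h(y)\big)\ge\lambda f(x)\big(f(x)-h(y)\big).$$
This is an equality if $u(x)\le\lambda$. If $u(x)>\lambda$, it holds because $f(x)=1\ge h(y)$.

In the following, sums run over ordered pairs $(x,y)$, including $x=y$. Since $h$ vanishes on $A$,
$$
\begin{aligned}
J(p,r)-J(p',r)&\ge\sum_{x,y}c(x,y)\,u(x)\big(f(x)-h(y)\big)\\
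&\ge\lambda\sum_{x,y}c(x,y)\,f(x)\big(f(x)-h(y)\big)\\
&=\frac\lambda2\Big[\sum_{x,y}c(x,y)\big(f(x)-h(y)\big)^2+\sum_x\pi(x)f(x)^2-\sum_y\pi(y)h(y)^2\Big].
\end{aligned}
$$
The last two sums contribute at least $a-a=0$.

Let $F=\max\{f,h\}$, which vanishes on $A$. We have $|F(x)-F(y)|\le\max\{|f(x)-h(y)|,\,|h(x)-f(y)|\}$. Thus the two orientations of an edge together contribute at least that edge's term in $\mathcal E(F)$, and
$$J(p,r)-J(p',r)\ge\tfrac\lambda2\,\mathcal E(F).\tag{6}$$

*Step 3: the energy of $F$.* Let $B=\{u\ge u^*(a)\}\subseteq U$, so that $\pi(B)>a=s(r)$. Since $Q(u^*(a))\ge\pi(B)>a$, we have $\lambda>u^*(a)$. Therefore $F\ge u^*(a)/\lambda$ on $B$. By Fact 3.1, some $x\in B$ has $C(x)\le\bar C(r)$. Applying (2) at this state and using (6), we get
$$J(p,r)-J(p',r)\ge\frac{e^{-\bar C(r)/T}}{2R(T)}\cdot\frac{u^*(a)^2}{\lambda(a)}.\tag{7}$$
Now integrate over $r$. Since $da=e^{-\bar C(r)/T}dr$, inequality (5) completes the proof. □

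**Theorem 3.1** *In the model of Section 2, the following hold for every start state.*

*(a) For every schedule and every $n\ge1$,*
$$\mathrm{Prob}[\tau>n]\le2\exp\Big(b_n-\frac1{8W}\sum_{t<n}\frac1{R(T_t)}\Big).$$

*(b) For every cooling schedule,*
$$\mathbb E\sum_{t<\tau}\frac1{R(T_t)}\le4W.$$

**Proof.** Let $p_t(x)=\mathrm{Prob}[X_t=x,\ \tau>t]$, so that $|p_t|=\mathrm{Prob}[\tau>t]$. Since the schedule is deterministic, $p_{t+1}$ is obtained from $p_t$ as in Lemma 3.3, with $T=T_t$.

For (b), Lemmas 3.1 and 3.3 give
$$\Phi_{T_{t+1}}(p_{t+1})\le\Phi_{T_t}(p_t)-\frac{|p_t|}{4R(T_t)}.$$
Summing over $t$ and using (3), we obtain $\sum_t|p_t|/R(T_t)\le4W$, which is (b).

For (a), let $\Psi_T(p)=\Phi_T(p)+W|p|$. By (3), $W|p|\le\Psi_T(p)\le2W|p|$. Lemma 3.3 and $|p_{t+1}|\le|p_t|$ give
$$\Psi_{T_t}(p_{t+1})\le\Psi_{T_t}(p_t)-\frac{|p_t|}{4R(T_t)}\le\Psi_{T_t}(p_t)\exp\Big(-\frac1{8WR(T_t)}\Big).$$
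For $t\ge1$, Lemmas 3.1 and 3.2 give
$$\Psi_{T_t}(p_t)\le\Psi_{T_{t-1}}(p_t)+\rho_tW|p_t|\le e^{\rho_t}\,\Psi_{T_{t-1}}(p_t).$$
Apply these two inequalities alternately, starting from $\Psi_{T_0}(p_0)\le2W$ and ending with $W|p_n|\le\Psi_{T_{n-1}}(p_n)$. □

Fact 2.1 turns the theorem into explicit time bounds.

**Corollary 3.1** *Let $(\ell,H)$ be admissible, and suppose that $T_t\ge T$ and $b_t\le b$ for all $t$. Then SA converges within $\lceil8(k+b+1)W\ell e^{H/T}\rceil$ steps with probability at least $1-2^{-k}$. For a cooling schedule, $\mathbb E\tau\le4W\ell e^{H/T}$.*

**Corollary 3.2** *Let $(\ell,H)$ be admissible. SA converges with probability $1$ whenever $\frac1{8W\ell}\sum_{t<n}e^{-H/T_t}-b_n$ is unbounded above.*

For a cooling schedule and $H=H^*$, the hypothesis of Corollary 3.2 is Hajek's divergence condition.

**Observation.** For unit weights, $d\geq2$ and bounded reheating, Theorem 3.1 never loses more than a constant factor against the bound of [16]. Costs differ by at most $D\Delta$, so $R(T_t)\le e^{D\Delta/T}R(\infty)$ whenever $T_t\ge T$. Also $WR(\infty)$ is at most the largest round-trip time of the simple random walk. Each leg of a round trip takes expected time at most $\sum_{i=1}^Dd^i\le2d^D$, since $D$ successive steps toward the destination suffice. Hence $WR(T_t)\le4[d\,e^{\Delta/T}]^D$.

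When reheating is unlimited, part (a) may give nothing. In that case a small change to the path-following argument of [16] still halves its exponent.

**Theorem 3.2** *Assume unit weights on an undirected graph. Let the temperatures be chosen by any rule, possibly depending on the past trajectory, subject only to $T_t\ge T$. Then $\mathbb E\tau\le3d^De^{\lfloor D/2\rfloor\Delta/T}$.*

**Proof.** Divide the run into attempts. An attempt fixes a shortest path from the current state to an optimum. It ends when the walk completes that path or first fails to advance along it.

By Fact 2.2, each attempt succeeds with conditional probability at least $d^{-D}e^{-\lfloor D/2\rfloor\Delta/T}$. Interior vertices of the path have degree at least $2$, so the conditional expected length of an attempt is at most $1+1+\frac12+\frac14+\dots=3$. Summing over the attempts made up to the first success gives the bound. □

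## 4 Cost Functions with Special Properties

### 4.1 Two Examples

Suppose that every state has a path to an optimum along which the cost never rises. Then $(|V|-1,0)$ is admissible. With unit weights, Corollary 3.1 gives $\mathbb E\tau\le8|E||V|$ for *every* cooling schedule. No lower bound on the temperature is needed, and the sizes of the costs play no role.

Next suppose that there are $m$ binary parameters and that a move flips one chosen uniformly. Then $d=D=m$, and the bound of [16] is of order $m^me^{m\Delta/T}$. Under any cooling schedule with $T_t\ge T$, Corollary 3.1 and Fact 2.2 give
$$\mathbb E\tau\le4m^22^me^{\lfloor m/2\rfloor\Delta/T}.$$
For constant $\Delta/T$, this lowers the bound from $2^{\Theta(m\log m)}$ to $2^{O(m)}$.

### 4.2 A Local Form of the Theorem

If large sets of states are well connected to $A$, the resistance of a single state is a pessimistic measure. Let $R(T,r)$ be the least number such that $e^{-\bar C(r)/T}\le R(T,r)\,\mathcal E_T(F)$ for every $F$ that vanishes on $A$ and has $\pi_T(\{F\ge1\})>s_T(r)$. By Fact 3.1, $R(T,r)\le R(T)$.

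**Theorem 4.1** *For every cooling schedule and every start state,*
$$\mathbb E\tau\le4\int_0^W\sup_tR(T_t,r)\,dr.$$

**Proof.** Let $\omega(r)$ be the integrand, and assume that its integral is finite. Use the potential $\int_0^W\omega(r)J_T(p,r)\,dr$, which initially is at most $\int\omega$. By Lemma 3.1, cooling does not increase it.

In Step 3 of Lemma 3.3, apply the definition of $R(T,r)$ to $\lambda F/u^*(a)$. This gives (7) with $R(T,r)$ in place of $R(T)$. Multiply by $\omega(r)$, integrate, and use (5). The potential falls by at least $|p_t|/4$ at step $t$, and $\sum_t|p_t|=\mathbb E\tau$. □

**Observation.** Theorem 4.1 contains the known estimate (1). Suppose that $T_t\ge T$ and $\mathcal E_{T_t}(F)\ge\mu\sum\pi_{T_t}F^2$ for all $t$ and all $F$ vanishing on $A$. For $r<1$, any state of $U$ has weight at least $e^{-\bar C(r)/T_t}$, so $R(T_t,r)\le1/\mu$. For almost every $r\ge1$,
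$$R(T_t,r)\le\frac{s'_{T_t}(r)}{\mu\,s_{T_t}(r)}\le\frac{s'_T(r)}{\mu\,s_T(r)},$$
because $s_T(r)/s'_T(r)=\int_0^rz_T$ is non-decreasing in $T$. Integration yields $\mathbb E\tau\le4\mu^{-1}\big(1+\ln W+(C_{\max}-C_{\min})/T\big)$.

## 5 Tightness of the Bounds

All examples in this section generate neighbors uniformly.

### 5.1 Cooling Schedules

By Theorem 3.1, a cooling schedule succeeds with probability at least $1/2$ once $\sum_{t<n}e^{-H/T_t}\ge12W\ell$. We now give instances on which no cooling schedule does so before this sum reaches $W\ell/8$.

**Theorem 5.1** *Let $H\ge0$ and let $m\ge L\ge2$ be integers. There is an instance with $W=2m+2L-1$, for which $(\ell,H)$ is admissible with $\ell=2L$, and which has the following property. For every cooling schedule and every $n$, some start state satisfies*
$$\mathrm{Prob}[\tau\le n]\le\frac4{W\ell}\sum_{t<n}e^{-H/T_t}.$$

**Proof.** Take any connected graph $G_0$ with $m$ edges and diameter at most $L$. Attach a path $v_0,v_1,\dots,v_L$ at a vertex $v_0$ of $G_0$. Give cost $1$ to the states of $G_0$, cost $1+H$ to $v_1,\dots,v_{L-1}$, and cost $0$ to $v_L$. The claims about $W$ and admissibility are immediate.

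Let $W_0=2m+1\ge W/2$, and start at $x\in G_0$ with probability $g(x)/W_0$. Modify the walk so that it jumps from $v_L$ to $v_0$, which does not change $\tau$. Let $\sigma_0<\sigma_1<\cdots$ be the times at which the walk is in $G_0$.

A proposal of $v_1$ from $v_0$ is either rejected or followed eventually by a return to $v_0$. So, whatever the schedule, $(X_{\sigma_j})$ is the simple random walk on $G_0$ with a loop added at $v_0$. It is stationary, and hence $\mathrm{Prob}[X_{\sigma_j}=v_0]=g(v_0)/W_0$.

From $v_0$ at time $\sigma_j\ge j$, the walk enters $v_1$ with probability at most $e^{-H/T_j}/g(v_0)$. All moves from $v_1,\dots,v_{L-1}$ are accepted, so it then reaches $v_L$ before $v_0$ with probability $1/L$. If $\tau\le n$, this must have happened for some $j<n$. Therefore
$$\mathrm{Prob}[\tau\le n]\le\frac1{W_0L}\sum_{j<n}e^{-H/T_j}.$$
Some start state does no better than this average, and $W_0L\ge W\ell/4$. □

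### 5.2 Reheating

The next example uses the temperature ratchet, a mechanism known in physics [17]. Fluctuating temperature on an asymmetric sawtooth creates a drift, which we direct away from the optimum.

**Theorem 5.2** *Let $b\ge1$ be an integer, let $m=\lceil\log_2(2b)\rceil$, and let $e^{1/T}\ge10$. There is an instance on a path of $3m+1$ states, with $W=6m-1$ and $(3m,2)$ admissible, for which the following holds. Some schedule with values in $\{T,\infty\}$ and at most $b$ increases has, from some start state,*
$$\mathrm{Prob}\big[\tau\le\lfloor be^{2/T}/8\rfloor\big]\le1/2.$$

**Proof.** The states are $0,1,\dots,3m$, and the walk starts at $3m$. Put $C(0)=-1$, and for $1\le i\le m$ put
$$C(3i-2)=2,\qquad C(3i-1)=1,\qquad C(3i)=0.$$

Let $q=e^{-1/T}$, $\eta=4q^2$ and $n=\lfloor b/(8q^2)\rfloor$. Choose the schedule at random: each $T_t$ is independently $\infty$ with probability $\eta$, and $T$ otherwise. Averaged over this choice, the walk is a homogeneous birth-and-death chain. It accepts an ascent of height $i$ with probability $\alpha_i=\eta+(1-\eta)q^i$. Since $q\le1/10$, we have $\alpha_1\le1.4q$. Hence $\alpha_1^2\le\eta/2\le\alpha_2/2$.

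Let $c_j$ be the conductance of $\{j-1,j\}$ in this chain. The ratio $c_{j+1}/c_j$ is the probability of moving right from $j$ divided by that of moving left. It equals $1$ at $j=3i-2$, equals $1/\alpha_1$ at $j=3i-1$, and equals $\alpha_2/\alpha_1$ at $j=3i<3m$.

So from $3m$, the probability of leaving at the next step and reaching $0$ before returning is at most
$$\alpha_1\frac{c_1}{c_{3m}}=\alpha_1^2\Big(\frac{\alpha_1^2}{\alpha_2}\Big)^{m-1}\le\eta\,2^{-m}.$$

Let $Y$ be the conditional probability of $\tau\le n$ given the schedule. Let $Z$ be the number of $t<n$ with $T_t=\infty$. Then $\mathbb EZ=n\eta\le b/2$ and $\mathbb EY\le n\eta2^{-m}\le1/4$. Thus $\mathbb E[Z/b+2Y]\le1$, and some fixed schedule has both $Z\le b$ and $Y\le1/2$. Continue it at temperature $T$ from time $n$ on. □

On this instance, Corollary 3.1 gives an upper bound of $O(b\log^2(2b)\,e^{2/T})$. The dependence on $b$ is therefore correct up to the logarithmic factor.

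Taking $b=2^{m-1}$ also shows that the term $b_n$ cannot be dropped. Reheating then forces a time exponential in $|V|$, although every cooling schedule bounded below by $T$ converges in expected time $O(|V|^2e^{2/T})$.

### 5.3 Directed Neighborhoods

Symmetry cannot be dropped either. Take states $0,1,\dots,N$, with an arc from $i$ to $i+1$ for $i<N$ and an arc from $i$ to $0$ for $i>0$. Let $N$ have cost $0$ and all other states cost $1$. There are $2N$ arcs and $(N,0)$ is admissible. Yet the walk from $0$ needs $N-1$ favorable coin flips in a row, so $\mathbb E\tau\ge2^{N-1}$ under every schedule.

## 6 Conclusions

For symmetric neighborhoods and schedules fixed in advance, the electrical bound on the convergence time of SA holds under arbitrary cooling, with the loss of only a constant factor. Each reheating costs at most a constant multiple of that bound. In terms of the size of the graph and the length and height of paths to an optimum, this determines the worst-case convergence time of every cooling schedule up to an absolute constant. For this class it answers the question raised in [16].

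Two questions remain open. The first is whether Theorem 3.1(b) holds when the times of cooling may depend on the trajectory. The second is whether the factor $\log^2b$ between Corollary 3.1 and Theorem 5.2 can be removed.
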